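\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\def\x{\mathbf{x}}
\def\X{\mathbf{X}}
\def\M{\mathbf{M}}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\E{\mathbb{E}}
\def\V{\mathcal{V}}
\def\T{\mathsf{T}}
\def\Prob{{\rm Prob}}
\def\tr{{\rm tr}\,}

\title{Dimension-free representation of chance-constraints with uniform guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given $m$ polynomial inequalities of fixed degree in a decision $\x\in\R^n$ and a noise $\omega\in\R^p$, we study the set of decisions for which all of them hold with probability at least $1-\epsilon$. We construct an inner and an outer approximation of this set, each defined by one polynomial inequality. At every point they are correct up to a margin $\beta$ in the normalized constraints and a tolerance $\eta$ in the risk. Their degree is polynomial in $m$, $1/\beta$ and $\log(1/\eta)$, and depends on neither $n$ nor $p$. The noise may have any law that satisfies a Poincar\'e inequality, or independent sub-Gaussian coordinates. All isotropic log-concave laws are covered at the cost of a power of $\log p$. The bound is optimal up to its exponent, and no dimension-free bound exists for general independent noise.
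\end{abstract}

\section{Introduction}

\IEEEPARstart{L}{et} $\x\in\X\subset\R^n$ be a decision and let $\omega\in\R^p$ be a noise with law $\mu$. Let $g_1,\ldots,g_m\in\R[\x,\omega]$ have degree at most $\ell$ in $\x$ and at most $k$ in $\omega$, where $k,\ell\geq1$. For a margin $\beta\in\R$ and a risk $\epsilon$, put
\begin{eqnarray*}
F(\x,\beta)&:=&\Prob(g_j(\x,\omega)\geq\beta,\ j=1,\ldots,m),\\
\X^*_{\epsilon,\beta}&:=&\{\x\in\X:\ F(\x,\beta)\geq1-\epsilon\}.
\end{eqnarray*}
Then $\X^*_\epsilon:=\X^*_{\epsilon,0}$ is the feasible set of the chance-constrained problem
\begin{equation}
\label{ccp}
\inf\,\{f(\x):\ \x\in\X;\ F(\x,0)\geq1-\epsilon\}.
\end{equation}
Lasserre \cite{las} proposed to eliminate the noise by passing to
\begin{equation}
\label{pop}
\inf\,\{f(\x):\ \x\in\X;\ h(\x)\geq1-\epsilon\},
\end{equation}
where $h$ is a polynomial. He takes $h=\int P(\x,\omega)\,d\mu(\omega)$, where a semidefinite program selects a sum of squares (SOS) $P$ that majorizes the indicator of $\{g_1,\ldots,g_m\geq0\}$. He proves that the feasible set of (\ref{pop}) converges to $\X^*_\epsilon$ in Lebesgue measure as the degree grows. See \cite{jasour,weisser,lasweisser} for related schemes, and \cite{prekopa,nemshap} for log-concave models and convex approximations.

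Two questions decide what this reformulation is worth. A minimizer may lie in an exceptional set of small measure, so can the guarantee be made to hold at every point? And must the degree of $h$ grow with $n$, with $p$, or like a power of $1/\epsilon$? The rates of Korda and Henrion \cite{korda} and of Schlosser et al. \cite{schlosser} for the underlying volume hierarchy are bounds in $L_1$ and depend on the dimension.

The obvious attempt is to apply a univariate polynomial to each $g_j$ and integrate, as in \cite{pushforward}. It fails even for Gaussian noise, because the cube of a normal variable is not determined by its moments \cite{berg}; see also \cite{slot}.

The closest dimension-free results come from pseudorandomness. For one fixed polynomial $g$ of a Gaussian vector, Kane \cite{kane} showed that a bounded number of moments of $\omega$ determines $\Prob(g\geq0)$ within $\eta$. The number was recently reduced to $\tilde O(k^2/\eta^2)$ \cite{nearopt}. By duality this gives majorants of low degree in $\omega$, but duality does not control how they vary with $\x$. The majorants of \cite{ksv} concern constraints of low intrinsic dimension. Moreover, for log-concave noise any majorant that is polynomial in $\omega$ may need exponentially large degree (Example \ref{ex-sech}).

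\subsection*{Contribution}

We answer both questions. Theorem \ref{main} provides polynomials $h^-$ and $h^+$ such that, for all $\x\in\X$,
\begin{equation}
\label{goal}
\begin{array}{c}
F(\x,\beta)-\eta\,\leq\,h^-(\x)\,\leq\,F(\x,0),\\[2pt]
F(\x,0)\,\leq\,h^+(\x)\,\leq\,F(\x,-\beta)+\eta.
\end{array}
\end{equation}
For fixed $k$ and $\ell$, their degree is bounded by a polynomial in
\[\Theta\,:=\,m/\beta+\log(1/\eta).\]
In particular, a risk $\epsilon$ is resolved to fixed relative accuracy at a cost polylogarithmic in $1/\epsilon$. We assume no convexity and no regularity of the constraints, and the coordinates of the noise may be dependent. For log-concave noise the margin can be removed (Corollary \ref{cor-lc}).

The proof connects the constant $1$ to the heavy-tailed variable $1+g(\omega)^2$ by a bounded number of random quadratic functions of $g$, whose successive ratios have exponential tails. We call this a {\it ladder}. Each rung can be truncated by a polynomial once the rung below has been truncated. Nested approximations of rapidly growing degree go back to Kane \cite{kane}, and cutoffs in auxiliary quadratic quantities appear in Kelley and Meka \cite{kelley}. The main new step is the construction of a ladder from a Poincar\'e inequality alone (Theorem \ref{th-poincare}).

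The exponent that we obtain is very large, and we do not determine the best one. For Gaussian noise, a second construction gives a closed formula whose degree is of order $\beta^{-k-1}$ in the margin, up to logarithms (Theorem \ref{th-gauss}).

\section{Notation, definitions and preliminary results}

\subsection{Notation and definitions}

We write $|\cdot|$ for Euclidean norms and $\|Y\|_r:=(\E|Y|^r)^{1/r}$. The letters $C,c$ denote positive constants that depend only on $k$ and may change from line to line. On the space $\R[\omega]_k^N$ of polynomial maps $G:\R^p\to\R^N$ of degree at most $k$ we use the Euclidean norm
\[\|G\|_*^2\,:=\,\sum_{\alpha\in\N^p}|\E\,\partial^\alpha G(\omega)|^2.\]
Averaged derivatives are the usual parameters in concentration inequalities for polynomials \cite{adamczak}. For centered noise, $\|a^T\omega+b\|_*^2=|a|^2+b^2$. For standard Gaussian noise, $\|G\|_2\leq\|G\|_*\leq\sqrt{k!}\,\|G\|_2$. We fix the unit of the margin by requiring
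\begin{equation}
\label{norm}
\|g_j(\x,\cdot)\|_*\,\leq\,1,\qquad \x\in\X,\ j=1,\ldots,m.
\end{equation}
The law $\mu$ has finite moments and satisfies one of the following conditions.
\begin{itemize}
\item[(I)] The $\omega_i$ are independent and $\E\exp(\omega_i^2/3)\leq2$.
\item[(P)] ${\rm Var}_\mu(u)\leq\E|\nabla u|^2$ for all locally Lipschitz $u\in L_2(\mu)$.
\end{itemize}
The standard Gaussian law and all product laws on $[-1,1]^p$ satisfy (I). A law with Poincar\'e constant $C_P\geq1$ satisfies (P) after a dilation, and restoring (\ref{norm}) then replaces $\beta$ by $C_P^{-k/2}\beta$. Every isotropic log-concave law has $C_P=O(\log 2p)$, by Klartag \cite{klartag}.

We use two classical facts. First, if a polynomial $u$ of degree $d$ satisfies $|u|\leq1$ on $[-1,1]$, then
\begin{equation}
\label{cheb}
|u(t)|\,\leq\,(2|t|)^d,\qquad |t|\geq1.
\end{equation}
Second, for $\delta\in(0,1)$ and $E\geq1$ there is a polynomial $s_{\delta,E}$ of degree $O(E/\delta)$ that maps $[-1,1]$ into $[0,1]$, is at most $e^{-E}$ on $[-1,-\delta]$, and is at least $1-e^{-E}$ on $[\delta,1]$. Indeed, Jackson's theorem gives accuracy $1/3$ in degree $O(1/\delta)$. One then composes with the probability that a majority of $O(E)$ coins of bias $t$ show heads, which is a polynomial in $t$; see \cite{dgjsv}.

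\subsection{Ladders}

Let $\V$ be a finite-dimensional Euclidean space. A {\it rung} is a function $Q=1+q$, where $q$ is a random positive semidefinite quadratic form on $\V$.

\begin{defn}
Let $J,L\geq1$. A $(J,L)$-{\it ladder} is a sequence of rungs $Q_0=1,Q_1,\ldots,Q_J$ such that
\[\|Q_j(v)/Q_{j-1}(v)\|_r\,\leq\,Lr\]
for all $|v|\leq1$, $r\geq1$ and $1\leq j\leq J$. A rung is {\it reachable} if, on some enlargement of the probability space, it is the last term of a ladder whose $J$ and $L$ depend only on $k$.
\end{defn}

By H\"older's inequality, every ladder satisfies
\begin{equation}
\label{mom}
\|Q_j(v)\|_r\,\leq\,(LJr)^J,\qquad |v|\leq1.
\end{equation}

\begin{lem}
\label{rules}
(a) If $Q$ is reachable and $\|Q'(v)/Q(v)\|_r\leq Cr$ for all $|v|\leq1$ and $r\geq1$, then the rung $Q'$ is reachable. This applies when $\Prob(Q'(v)>t\,Q(v))\leq Ce^{-ct}$ for all $t>0$.

(b) If $Q$ is reachable and $A$ is a deterministic linear map of norm at most $C$, then $Q\circ A$ is reachable.

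(c) Let $Q^0,Q^1,\ldots$ be reachable with the same $J$ and $L$, and let $w_t:=6\pi^{-2}(1+t)^{-2}$. Then $\sum_{t\geq0}w_tQ^t$ is reachable.
\end{lem}
\begin{IEEEproof}
For (a), append $Q'$ to the ladder. For (b), compose the ladder with $A/C$ and use (a). For (c), realize all the ladders on one space and put $Q_j:=\sum_tw_tQ^t_j$. The series converges by (\ref{mom}). Since $Q_{j-1}\geq1$,
\[\frac{Q_j}{Q_{j-1}}\,\leq\,\max_{t<e^r}\frac{Q^t_j}{Q^t_{j-1}}+\sum_{t\geq e^r}w_tQ^t_j.\]
The right side has $L_r$ norm at most $2eLr+Ce^{-r}(LJr)^J$, which is at most $Cr$.
\end{IEEEproof}

A ladder allows us to truncate a heavy tail by a polynomial.

\begin{lem}
\label{cutoff}
Consider a ladder whose $J$ and $L$ depend only on $k$, and integers $D\geq\Lambda\geq C$. There is a polynomial $\chi$ in $(Q_1,\ldots,Q_J)$, of degree at most $D^{3\cdot4^J}$, with the following properties. For $|v|\leq1$, let $B$ and $B'$ be the events that $Q_j(v)\leq\Lambda^j$, respectively $Q_j(v)\leq\Lambda^j/2$, for all $j\geq1$. Then:
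\begin{itemize}
\item[(a)] $\Prob(B')\geq1-Ce^{-c\Lambda}$;
\item[(b)] $0\leq\chi\leq1$ on $B$, and $\chi\geq1-e^{-\Lambda}$ on $B'$;
\item[(c)] $\E[\chi^4\,Q_J^D\,1_{B^c}]\leq e^{-\Lambda}$.
\end{itemize}
\end{lem}
\begin{IEEEproof}
By Markov's inequality with $r=\Lambda/(2eL)$, each ratio $Q_j/Q_{j-1}$ exceeds $\Lambda/2$ with probability at most $e^{-r}$. This gives (a).

Put $E_{J+1}:=D$, $E_j:=E_{j+1}^4$ and $U_j:=E_j^3$. For $j\leq J$ let $s:=s_{\delta,E_j}$ with $\delta=0.07/\sqrt{U_j}$, and define the polynomial $\chi_j$ by
\[\chi_j(t^2)\,:=\,s\Big(\frac{0.85-t}{2\sqrt{U_j}}\Big)\,s\Big(\frac{0.85+t}{2\sqrt{U_j}}\Big).\]
It maps $[0,U_j]$ into $[0,1]$. It is at least $1-2e^{-E_j}$ on $[0,1/2]$ and at most $e^{-E_j}$ on $[1,U_j]$. Its degree $n_j$ is $O(E_j^{5/2})$, so $n_j\leq U_j/64$. Hence $\chi:=\prod_j\chi_j(Q_j/\Lambda^j)$ has the stated degree and satisfies (b).

Let $B_j$ be the event that $j$ is the first index with $Q_j>\Lambda^j$. On $B_j$ the factors of $\chi$ of index less than $j$ lie in $[0,1]$, and
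\[1\,<\,u:=Q_j/\Lambda^j\,\leq\,Y:=Q_j/(\Lambda Q_{j-1}).\]
If $u>U_j$ then $|\chi_j(u)|\leq(4u/U_j)^{n_j}$ by (\ref{cheb}). So on $B_j$,
\[\chi_j(u)^8\,\leq\,e^{-8E_j}+(4Y/U_j)^{U_j/8}.\]
As $\|Y\|_r\leq r$, the last term has mean at most $2^{-U_j/8}$. Therefore $\|\chi_j(u)^41_{B_j}\|_2\leq2e^{-4E_j}$.

By (\ref{cheb}) again,
\[Q_J^D\prod_{i>j}\chi_i(Q_i/\Lambda^i)^4\,\leq\,(4\max_iQ_i)^{U_{j+1}}.\]
By (\ref{mom}) this has $L_2$ norm at most $\exp(CU_{j+1}\log U_{j+1})\leq e^{E_j}$. By Cauchy--Schwarz, $B_j$ contributes at most $2e^{-3E_j}$ to the expectation in (c). Summing over $j$ proves (c).
\end{IEEEproof}

\subsection{Independent noise}

In this subsection and the next, $\V=\R[\omega]_k^N$ with the norm $\|\cdot\|_*$, and $N$ is arbitrary.

\begin{thm}
\label{th-indep}
Under (I), the rung $G\mapsto1+|G(\omega)|^2$ is reachable with $J=O(k^2)$. All rungs of the ladder are polynomials in $\omega$ of degree at most $4k$.
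\end{thm}
\begin{IEEEproof}
We use induction on $k$, the case $k=0$ being trivial. Let $\|G\|_*\leq1$. Define the Appell polynomials by $A_{i,0}=1$ and, for $l\geq1$, by $A_{i,l}'=A_{i,l-1}$ and $\E A_{i,l}(\omega_i)=0$. Then $A_{i,l}(t)^2\leq C(1+t^2)^k$ for $l\leq k$, and
\[G\,=\,\sum_\alpha(\E\,\partial^\alpha G)\prod_iA_{i,\alpha_i}(\omega_i).\]
Grouping terms by their last variable gives $G-\E G=\sum_id_i$, with martingale differences
\[d_i\,=\,\sum_{l=1}^kA_{i,l}(\omega_i)\,G_{i,l}(\omega_1,\ldots,\omega_{i-1}).\]
The map $G':=(G_{i,l})_{i,l}$ is linear in $G$, has degree at most $k-1$, and satisfies $\|G'\|_*\leq\|G\|_*$. Put $a_i:=\sum_l|G_{i,l}|^2$ and
\[q_b\,:=\,\sum_i(1+\omega_i^2)^b\,a_i,\qquad b=0,\ldots,k.\]
By induction $1+q_0=1+|G'|^2$ is reachable, so $\E q_0\leq C$. As $a_i$ is independent of $\omega_i$, also $\E q_k\leq C$. For $t\geq1$ and $b<k$,
\[q_{b+1}\,\leq\,(1+t)\,q_b+\sum_i(1+\omega_i^2)^k\,1_{\{\omega_i^2>t\}}\,a_i.\]
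The last sum has mean at most $Ce^{-t/4}$, so it exceeds $1$ with at most this probability. By Lemma \ref{rules}(a), applied $k$ times, $1+q_k$ is reachable.

For the last rung we use the method of mixtures \cite{delapena}. Let $Z:=G-\E G$ and
\[V\,:=\,\sum_i\big(d_id_i^T+\E[d_id_i^T\mid\omega_1,\ldots,\omega_{i-1}]\big).\]
Then $\tr V\leq Cq_k$. The inequality $e^{y-y^2/2}\leq1+y+y^2/2$, valid on $\R$, gives by successive conditioning
\[\E\exp(\theta^TZ-\theta^TV\theta/2)\,\leq\,1,\qquad\theta\in\R^N.\]
Average over a centered Gaussian $\theta$ with covariance $I/a$:
\[\E\big[\det(I+V/a)^{-1/2}\exp(Z^T(aI+V)^{-1}Z/2)\big]\,\leq\,1.\]
When $\tr V\leq a$, the integrand is at least $\exp(|Z|^2/(4a)-1/2)$. Hence
\[\Prob(|Z|^2>4ta,\ \tr V\leq a)\,\leq\,e^{1/2-t}.\]
Sum over the powers $a$ of $2$ in $[1,2e^t]$, and use $\Prob(\tr V>e^t)\leq Ce^{-t}$. This yields
\[\Prob\big(|Z|^2>8t(1+\tr V)\big)\,\leq\,C(1+t)e^{-t}.\]
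Since $|\E G|\leq1$, Lemma \ref{rules}(a) lets us append $1+|G|^2$ after $1+q_k$.
\end{IEEEproof}

\subsection{Dependent noise}

Under (P), even the square of a linear form may fail to have an exponential tail, and there is no product structure. We build the intermediate rungs from the trajectory of a Markov chain started at $\omega$.

\begin{thm}
\label{th-poincare}
Under (P), the rung $G\mapsto1+|G(\omega)|^2$ is reachable with $J=O(k^3)$.
\end{thm}
\begin{IEEEproof}
Again we use induction on $k$, and let $\|G\|_*\leq1$.

{\it Step 1: a Gaussian increment.} The map $G^\sharp:=(\partial^\alpha G)_{|\alpha|\geq1}$ has degree at most $k-1$, and $\|G^\sharp\|_*^2\leq2^k\|G\|_*^2$. By induction and Lemma \ref{rules}(b), $Q^\sharp:=1+|G^\sharp(\omega)|^2$ is reachable.

Let $z$ be a standard Gaussian vector, independent of $\omega$ and of this ladder. Put $\tilde G:=e^{-\Delta/2}G$, where $\Delta$ is the Laplacian, and
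\[H_\omega(z)\,:=\,\tilde G(\omega+z)-G(\omega).\]
Then $\E_zH_\omega=0$ and $\E_z\partial^\alpha H_\omega=\partial^\alpha G(\omega)$ for $|\alpha|\geq1$. So the norm $\|H_\omega\|_*$, taken for the Gaussian law, equals $|G^\sharp(\omega)|$.

Let $(1+q_j)_j$ be the ladder of Theorem \ref{th-indep} in the variable $z$. The functions
\[Q^\sharp+q_j(H_\omega)\,=\,Q^\sharp\cdot\big(1+q_j(H_\omega/\sqrt{Q^\sharp})\big)\]
are rungs in $G$. Conditionally on $\omega$, their ratios have $L_r$ norm at most $Cr$. They therefore extend the ladder of $Q^\sharp$, and $1+|H_\omega(z)|^2$ is reachable.

{\it Step 2: the chain.} Let $\xi_0:=\omega$. Given $\xi_t$, put $y_t:=\xi_t+z_t$ with a fresh standard Gaussian $z_t$. Then draw $\xi_{t+1}$ from the conditional law of $\omega$ given $\omega+z=y_t$. This stationary chain is the proximal sampler; see \cite{chen}. Both $(\xi_t,z_t)$ and $(\xi_{t+1},y_t-\xi_{t+1})$ have the law of $(\omega,z)$, and
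\[G(\xi_{t+1})-G(\xi_t)\,=\,H_{\xi_t}(z_t)-H_{\xi_{t+1}}(y_t-\xi_{t+1}).\]
This is a discrete form of the forward--backward decomposition of Lyons and Zheng \cite{lyons}. Put $\delta_t:=|G(\xi_{t+1})-G(\xi_t)|$. By Step 1 and Lemma \ref{rules}(a),(c),
\begin{equation}
\label{start}
1+\sum_{t\geq0}(1+t)^{-2}\delta_t^2\quad\mbox{is reachable.}
\end{equation}

{\it Step 3: time averages.} Let $S_T:=T^{-1}\sum_{t<T}G(\xi_t)$. We claim that
\begin{equation}
\label{ergodic}
\|S_T-\E G\|_r\,\leq\,Cr^{k+2}\,T^{-1/2},\qquad r\geq2.
\end{equation}
By (P), $\|G\|_2^2\leq|\E G|^2+\|\nabla G\|_2^2$. For $r\geq4$, (P) applied to $|G|^{r/2}$ and H\"older's inequality give
\[\|G\|_r^2\,\leq\,\|G\|_{r/2}^2+(r^2/4)\,\|\nabla G\|_r^2.\]
Since $\|\nabla G\|_*^2\leq k\|G\|_*^2$, summation over dyadic $r$ and induction on the degree give $\|G\|_r\leq Cr^k$.

Let $\T$ be the transition operator of the chain. We recall why it has a spectral gap (cf. \cite{chen}). For bounded $u$ put $\bar u(\omega):=\E_zu(\omega+z)$. Bessel's inequality gives
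\[{\rm Var}_z\,u(\omega+z)\,\geq\,|\E_z[z\,u(\omega+z)]|^2\,=\,|\nabla\bar u(\omega)|^2.\]
Hence, by (P),
\[{\rm Var}\,u(\omega+z)\,\geq\,{\rm Var}\,\bar u+\E|\nabla\bar u|^2\,\geq\,2\,{\rm Var}\,\bar u.\]
As $\T$ is the product of $u\mapsto\bar u$ and its adjoint, $\T^t-\E$ has norm at most $2^{-t}$ on $L_2$. Its norm on $L_\infty$ is at most $2$. By interpolation its norm on $L_r(\mu;\R^N)$ is at most $2\cdot2^{-2t/r}$.

So $W:=\sum_{t\geq0}(\T^t-\E)G$ satisfies $\|W\|_r\leq Cr^{k+1}$ and $W-\T W=G-\E G$. Consequently
\begin{eqnarray*}
T(S_T-\E G)&=&W(\xi_0)-W(\xi_T)\\
&&+\sum_{t<T}\big(W(\xi_{t+1})-\T W(\xi_t)\big).
\end{eqnarray*}
The last sum is a martingale. Burkholder's inequality in Hilbert space \cite{burkholder} bounds its $L_r$ norm by $r-1$ times that of its square function, hence by $2r\sqrt T\,\|W\|_r$. This proves (\ref{ergodic}).

{\it Step 4: from increments to values.} Put $e_i:=|S_{2^i}-S_{2^{i+1}}|^2$, a quadratic form in $G$. By (\ref{ergodic}), $\|e_i\|_r\leq Cr^{2k+4}2^{-i}$ for all $r\geq1$. So for $a\leq1/2$ we may define the rung
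\[R_a\,:=\,1+\sum_{i\geq0}2^{ai}e_i.\]
By Cauchy--Schwarz, $e_i\leq2^{i+1}\sum_{t<2^{i+1}}\delta_t^2$. Thus $R_{-3}$ is at most $C$ times the rung (\ref{start}), and is reachable.

Let $\gamma:=1/(4k+8)$ and $a+\gamma\leq1/2$. For every $r\geq1$,
\[R_{a+\gamma}\,\leq\,r\,R_a+\sum_{i:\,2^{\gamma i}>r}2^{i/2}e_i.\]
The last sum has $L_r$ norm at most $Cr^{2k+4}\,r^{-1/(2\gamma)}=C$. Therefore $\|R_{a+\gamma}/R_a\|_r\leq Cr$, and after $14k+28$ such steps $R_{1/2}$ is reachable.

Finally $S_1=G(\omega)$ and $S_{2^i}\to\E G$ almost surely, so
\[|G(\omega)-\E G|^2\,\leq\,\Big(\sum_i\sqrt{e_i}\Big)^2\,\leq\,C\,R_{1/2}.\]
Lemma \ref{rules}(a) concludes. The induction step has added $O(k^2)$ rungs.
\end{IEEEproof}

\section{Main Result}

Let $\Sigma$ be the cone of sums of squares. From now on $\beta,\eta\in(0,1/3]$.

\begin{thm}
\label{main}
Assume (\ref{norm}), and either (I) or (P). Then there are $h^-,h^+\in\R[\x]$ that satisfy (\ref{goal}) on $\X$, with
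\[\deg h^\pm\,\leq\,C\,\ell\,\big(m/\beta+\log(1/\eta)\big)^{c},\]
where $C$ and $c$ depend only on $k$. The inequalities $h^-\leq F(\cdot,0)\leq h^+$ hold on all of $\R^n$.

Under (I), moreover, $h^+=\int P^+d\mu$ for a square $P^+\in\R[\x,\omega]$ with $P^+-1\in\Sigma+\sum_jg_j\Sigma$. All terms of this representation obey the same degree bound.
\end{thm}
\begin{IEEEproof}
Take the ladder of Theorem \ref{th-indep} or \ref{th-poincare} with $N=m$. Evaluate it at $v=g(\x,\cdot)/\sqrt m$, where $g=(g_1,\ldots,g_m)$. For $\x\in\X$ we have $\|v\|_*\leq1$. Each $Q_j$ becomes a random polynomial of degree at most $2\ell$ in $\x$, whose coefficients have finite moments by (\ref{mom}). The last one is $Q_J=1+|g|^2/m$.

Let $\Lambda:=\lceil C\Theta\rceil$ with $C$ large, and $R:=\Lambda^{J+1}$. Define
\begin{eqnarray*}
a(t)&:=&s_{\beta/(4R),\Lambda}\big(-(t+\beta/2)/(2R)\big),\\
\psi(t)&:=&\big(1+t\,a(t)^2/R\big)^{2\nu},\qquad\nu:=\lceil2R\Lambda/\beta\rceil.
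\end{eqnarray*}
Then $\psi$ is a square, and $\psi-1\in\Sigma+t\Sigma$ by the binomial formula. On $[-R,R]$ we have $0\leq a\leq1$. Moreover $a\leq e^{-\Lambda}$ on $[0,R]$ and $a\geq1/2$ on $[-R,-\beta]$. As $\nu$ is bounded by a power of $\Lambda$,
\begin{equation}
\label{psi}
\begin{array}{ll}
\psi\leq1+e^{-\Lambda}&\mbox{on }[-R,R],\\
\psi\leq e^{-\Lambda}&\mbox{on }[-R,-\beta].
\end{array}
\end{equation}
Consider the following polynomials in $g\in\R^m$:
\[y^+:=\sum_j(\psi(g_j)-1),\qquad y^-:=\sum_j\psi(-g_j)-1,\]
and $w^\pm:=\psi(y^\pm)-1$. Their degrees are at most $D:=\Lambda^{4J+13}$. Let $\chi$ be given by Lemma \ref{cutoff}, and set
\[P^\pm:=(1+\chi^2w^\pm)^2,\quad h^+:=\E P^+,\quad h^-:=1-\E P^-.\]
These polynomials have the announced degree.

{\it Validity.} The cone $\Sigma+\sum_jg_j\Sigma$ contains $y^+$, hence $w^+$, hence $P^+-1=2\chi^2w^++(\chi^2w^+)^2$. In the same way $P^--1\in\Sigma-g_j\Sigma$ for each $j$. So $P^+\geq1$ when all $g_j\geq0$, and $P^-\geq1$ when some $g_j\leq0$. This gives $h^-\leq F(\cdot,0)\leq h^+$ on $\R^n$. It also gives the last assertion, because under (I) the rungs are polynomials in $\omega$.

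{\it Accuracy.} Fix $\x\in\X$. Let $A^+$ be the event that some $g_j\leq-\beta$, and $A^-$ the event that all $g_j\geq\beta$.

If $g\in[-R,R]^m$, then (\ref{psi}) gives $|y^\pm|\leq2m\leq R$, and so $-1\leq w^\pm\leq e^{-\Lambda}$. If in addition $A^\pm$ occurs, then $y^\pm\leq-1+me^{-\Lambda}\leq-\beta$, and so $w^\pm\leq-1+e^{-\Lambda}$.

On the event $B$ of Lemma \ref{cutoff} we have $|g|^2\leq m\Lambda^J\leq R^2$. Part (b) of that lemma therefore yields
\[P^\pm\leq(1+e^{-\Lambda})^2\mbox{ on }B,\qquad P^\pm\leq9e^{-2\Lambda}\mbox{ on }B'\cap A^\pm.\]
For arbitrary $g$, inequality (\ref{cheb}) on the line through $0$ and $g$ gives
\[(w^\pm)^2\,\leq\,\max(1,2|g|/R)^{2D}\,\leq\,Q_J^D.\]
Thus $P^\pm\leq2+2\chi^4Q_J^D$. Parts (a) and (c) of Lemma \ref{cutoff} now give
\[\E P^\pm\,\leq\,1-\Prob(A^\pm)+Ce^{-c\Lambda}.\]
The last term is at most $\eta$ by the choice of $\Lambda$, and (\ref{goal}) follows.
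\end{IEEEproof}

The proof gives the exponent $2^{O(k^3)}$. Under (I), the coefficients of $h^\pm$ are explicit combinations of moments of $\mu$, and $P^+$ is feasible for the dual semidefinite program of \cite{las}. We do not claim that an optimal solution of that program satisfies (\ref{goal}). Under (P), the coefficients are expectations along Markov chains.

\subsection{Uniform guarantees}

Put $\X^\pm_\epsilon:=\{\x\in\X:h^\pm(\x)\geq1-\epsilon\}$.

\begin{cor}
\label{cor-sets}
With $h^\pm$ as in Theorem \ref{main}, for every $\epsilon$,
\[\X^*_{\epsilon-\eta,\beta}\subset\X^-_\epsilon\subset\X^*_\epsilon\subset\X^+_\epsilon\subset\X^*_{\epsilon+\eta,-\beta}.\]
\end{cor}

This restates (\ref{goal}). It shows that, for any cost $f$, a solution of (\ref{pop}) with $h=h^-$ is feasible for (\ref{ccp}). That solution is at least as good as every decision that achieves margin $\beta$ with risk $\epsilon-\eta$.

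\begin{cor}
\label{cor-lc}
Suppose in addition that $\mu$ is log-concave and that $\|g_j(\x,\cdot)\|_2\geq1/\kappa$ on $\X$ for all $j$, where $\kappa\geq1$. Then there are polynomials $h^\pm$ of degree at most $C\ell(\kappa m/\eta)^c$ with
\[h^-\leq F(\cdot,0)\leq h^+\leq h^-+\eta\quad\mbox{on }\X.\]
Hence $\X^*_{\epsilon-\eta}\subset\X^-_\epsilon\subset\X^*_\epsilon\subset\X^+_\epsilon\subset\X^*_{\epsilon+\eta}$.
\end{cor}
\begin{IEEEproof}
Under a log-concave law, every nonzero polynomial $u$ of degree at most $k$ satisfies $\Prob(|u|\leq t\|u\|_2)\leq Ct^{1/k}$ \cite[Theorem 8]{carbery}. So $F(\x,-\beta)-F(\x,\beta)\leq Cm(\kappa\beta)^{1/k}$. Choose $\beta$ to make this bound equal to $\eta/3$, and apply Theorem \ref{main} with tolerance $\eta/3$.
\end{IEEEproof}

\subsection{The Gaussian case}

Let $\mu$ be standard Gaussian, and let $\Pi$ be the orthogonal projection of $L_2(\mu)$ onto $\R[\omega]_d$. The operator $\M_j(\x):u\mapsto\Pi(g_j(\x,\cdot)u)$ on $\R[\omega]_d$ is the localizing matrix of $g_j(\x,\cdot)$ and $\mu$, written in the Hermite basis. Its entries are polynomials in $\x$.

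\begin{thm}
\label{th-gauss}
Assume (\ref{norm}) and put $E:=\log(m/(\beta\eta))$. There are an order $d\leq\beta^{-2}(mE)^C$ and a univariate polynomial $s$ of degree at most $\beta^{-k-1}(mE)^C$, depending only on $k,m,\beta,\eta$, such that
\[h^-(\x):=\langle1,s(\M_m(\x))\cdots s(\M_1(\x))\,1\rangle-\eta/2\]
satisfies the first line of (\ref{goal}).
\end{thm}
\begin{IEEEproof}
Fix $\x\in\X$. We use Gaussian hypercontractivity: $\|u\|_r\leq(r-1)^{\deg u/2}\|u\|_2$ for $r\geq2$. For $\deg u\leq d$ it gives
\[\|g_ju\|_2\leq\|g_j\|_{2d+2}\|u\|_{2+2/d}\leq K\|u\|_2,\quad K:=e(3d)^{k/2}.\]
So $\Pi g_j$ and $\M_j$ have norm at most $K$. For bounded $u$, the vector $\zeta(t):=\Pi(e^{itg_j}u)$ solves
\[\zeta'\,=\,i\M_j\zeta+i\,\Pi g_j(I-\Pi)(e^{itg_j}u).\]
Since $e^{it\M_j}$ is unitary, $m$ applications of Duhamel's formula give, for $t\in\R^m$ and $\tau:=1+\sum_j|t_j|$,
\begin{eqnarray}
\nonumber
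\lefteqn{\big|\langle1,e^{it_m\M_m}\cdots e^{it_1\M_1}1\rangle-\E e^{it^Tg}\big|}\\
\label{duhamel}
&&\leq\ \tau K\,\sup_v\|(I-\Pi)e^{iv}\|_2.
\end{eqnarray}
The supremum is over $v\in\R[\omega]_k$ with $\|v\|_2\leq\tau$.

Let $r\leq d/2$ be a positive integer. The Hermite expansion gives $\|(I-\Pi)e^{iv}\|_2\leq(2/d)^{r/2}\|\nabla^re^{iv}\|_2$. The chain rule gives $|\nabla^re^{iv}|\leq r^r(1+\sum_{l\geq1}|\nabla^lv|)^r$. By hypercontractivity, (\ref{duhamel}) is therefore at most $\tau K(Cr^k\tau/\sqrt d)^r$.

Put $R:=1+\sqrt{10m/\eta}$ and $\sigma:=\beta/(4\sqrt E)$. Let $\phi$ be the convolution of $1_{[\beta/2,R]}$ with the centered normal density of variance $\sigma^2$. Then $0\leq\phi\leq1$ on $\R$, $\phi\leq e^{-2E}$ on $(-\infty,0]$, and $\phi\geq1-2e^{-2E}$ on $[\beta,R-1]$. With Chebyshev's inequality this gives
\[F(\x,\beta)-\eta/4\,\leq\,\E\prod_j\phi(g_j)\,\leq\,F(\x,0)+\eta/4.\]
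Also $\phi(y)=\int\hat\phi(t)e^{ity}dt$, where $|\hat\phi|$ is at most $R/\sigma$ times the centered normal density of variance $\sigma^{-2}$. Integrate (\ref{duhamel}) against $\prod_j|\hat\phi(t_j)|$. It follows that $\langle1,\phi(\M_m)\cdots\phi(\M_1)1\rangle$ differs from $\E\prod_j\phi(g_j)$ by at most
\[\Big(\frac R\sigma\Big)^m\,\frac{CKm\sqrt r}{\sigma}\,\Big(\frac{Cm\,r^{k+1/2}}{\sigma\sqrt d}\Big)^r.\]
Choose the least $d\geq2r$ for which the last fraction is at most $1/e$. The bound is then at most $\exp(CmE+C\log r-r)$, which is below $\eta/8$ for some $r\leq CmE$.

Finally, $\phi$ is entire and $|\phi|\leq\sqrt e$ on the strip $|{\rm Im}\,y|\leq\sigma$. By Bernstein's approximation theorem, a polynomial $s$ of degree $O((K/\sigma)\log(Km/(\sigma\eta)))$ is within $\eta/(16m)$ of $\phi$ on $[-K,K]$. Replacing $\phi$ by $s$ changes the matrix product by at most $\eta/8$ in norm.
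\end{IEEEproof}

\subsection{Lower bounds and an example}

The degree in (\ref{goal}) must grow like a power of $\Theta$, even without noise. Take $g_j=x_j$ on $\X=[-1,1]^m$. On the segment $x_2=\cdots=x_m=1$, the polynomial $h^+$ lies in $[0,2]$, is at most $\eta$ for $x_1\leq-\beta$, and is at least $1$ at $x_1=0$. Bernstein's inequality gives $\deg h^+\geq c/\beta$, and (\ref{cheb}) gives $\deg h^+\geq c\log(1/\eta)$. On $\{-1,1\}^m$, $h^+$ is within $1/3$ of the AND function, so $\deg h^+\geq c\sqrt m$ \cite{nisan}. Altogether $\deg h^+\geq c\,\Theta^{1/3}$.

Next, some hypothesis on $\mu$ is needed, even to represent a single set.

\begin{thm}
\label{th-neg}
There are $\tau,\beta>0$ and $0<\eta<\epsilon<1$ with the following property. Let $\omega_i=\sqrt p\,b_i$, where the $b_i$ are independent Bernoulli variables of mean $1/p$. Let $g=\x^T\omega-\tau$ and $\X=\{\x\in\R^p:|\x|\leq1/3\}$. Then (\ref{norm}) holds, but the least degree of a polynomial $h$ with
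\[\X^*_{\epsilon-\eta,\beta}\,\subset\,\{\x\in\X:h(\x)\geq0\}\,\subset\,\X^*_\epsilon\]
tends to infinity with $p$.
\end{thm}
\begin{IEEEproof}
Take distinct laws $\nu_0,\nu_1$ on $(0,\infty)$ with densities and equal moments, such as a lognormal law and one of its Stieltjes perturbations. Let $Z_a$ be compound Poisson with L\'evy measure $\nu_a$. The laws of $Z_0$ and $Z_1$ differ, and have no atom in $(0,\infty)$. After exchanging indices if needed, there are parameters with
\[\Prob(Z_0\geq\tau)\,<\,1-\epsilon\,<\,\Prob(Z_1>\tau+\beta)-\eta.\]
Rescale so that $\tau\leq1/4$ and the second moments of $\nu_a$ are at most $1/16$. Then $\|g\|_*^2\leq1/9+(1/3+1/4)^2<1$ on $\X$.

Fix a degree $D$, a small $\theta>0$, and distinct $u_1,\ldots,u_D\in(0,1/4)$. Let $z^a\in\R^p$ consist of $\lfloor\theta p/D\rfloor$ copies of each $u_l$, completed by independent samples from $\nu_a$. Almost surely, the numbers $p^{-1}\sum_i(z_i^a)^j$, $1\leq j\leq D$, have the same limits for $a=0$ and $a=1$. The map $u\mapsto(\sum_lu_l^j)_{j\leq D}$ has an invertible Jacobian. So for large $p$ we can make these numbers exactly equal by moving the $u_l$ in $z^1$ by $o(1)$. Fix such vectors. The points $\x^a:=z^a/\sqrt p$ lie in $\X$ for large $p$.

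The sums $\sum_iz^a_ib_i$ converge in law to compound Poisson variables, which are within total variation distance $2\theta$ of $Z_a$. Hence for small $\theta$ and large $p$, every permutation of $\x^1$ lies in $\X^*_{\epsilon-\eta,\beta}$, and no permutation of $\x^0$ lies in $\X^*_\epsilon$. The symmetrization of $h$ is then nonnegative at $\x^1$ and negative at $\x^0$. If $\deg h\leq D$, this symmetrization is a polynomial in the first $D$ power sums, which agree at the two points. This is a contradiction.
\end{IEEEproof}

Finally, under (P) the majorant $P^+$ cannot in general be a polynomial of small degree in $\omega$.

\begin{ex}
\label{ex-sech}
Let $g=x+\omega$ on $\X=[-1,1]$, where $\omega$ has the log-concave density $1/(2\cosh(\pi\omega/2))$. Conditions (P) and (\ref{norm}) hold after fixed rescalings. The monic orthogonal polynomials satisfy $\pi_{j+1}=\omega\pi_j-j^2\pi_{j-1}$. So the orthonormal polynomial of degree $2j$ has square $((2j-1)!!/(2j)!!)^2\leq1/(2j+1)$ at $0$.

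For even $d$, the Gauss rule with $d+1$ nodes is symmetric. By the preceding bound it gives the node $0$ a weight $w\geq1/(1+\log(d+1))$. Hence every polynomial $P\geq1_{\{g\geq0\}}$ of degree $2d$ has $\int P(0,\omega)\,d\mu\geq(1+w)/2$. Since $F(0,-\beta)\leq(1+\beta)/2$, the guarantee (\ref{goal}) forces
\[1+\log(d+1)\,\geq\,1/(\beta+2\eta).\]
Thus the majorants of \cite{las} need degree exponential in $1/(\beta+\eta)$, whereas Theorem \ref{main} gives a polynomial bound.
\end{ex}

\section{Conclusion}

Up to a prescribed margin and risk tolerance, a polynomial chance constraint is a single polynomial inequality whose degree is independent of the numbers of decision and noise variables. A Poincar\'e inequality for the noise is enough, and small risks cost only a power of their logarithm. The best exponent of $1/\beta$ remains open. For Gaussian noise it lies between $1$ and $k+1$. It would also be useful to have a formula as simple as that of Theorem \ref{th-gauss} for all log-concave laws.

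\end{document}
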